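# LIMITS OF DENSITY QUANTILE ESTIMATION WHEN THE DENSITY MAY VANISH

Claude

*Autonomous unpublished manuscript*

SUMMARY. We determine the minimax rate for estimating $f(F^{-1}(t))$ in $L^p$, $1\le p\le\infty$, from independent observations, over Hölder classes of densities of any order $s>0$ with no positivity assumption. There are four regimes. In the uniform norm the rate is $n^{-s/(2s+2)}$ for $s\le2$ and remains $n^{-1/3}$ for all larger $s$. For $s\ge1$ we find how small the density may become before the known uniform rate is lost. For $s\le2$ we obtain the exact asymptotic minimax uniform error, which is governed by the supremum of a Brownian bridge. Confidence bands of level above $1/2$ that are honest for smoothness $r$ can adapt to smoothness $s\ge r$ if and only if $\min(s,2)<2r$. The $L^p$ rates persist for $\phi$-mixing sequences with $\sum\phi^{1/2}(j)<\infty$.

*AMS subject classification*: 62G07, 62G15, 62G30, 62C20.

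*Key words and phrases*: Density quantile function, minimax lower bound, Glaeser inequality, adaptive confidence band, $\phi$-mixing.

## 1. Introduction

The *density quantile function* of a distribution $F$ with continuous density $f$ is $g(t)=f(F^{-1}(t))$. Parzen (1979) made it a basic tool of data modelling. Babu (1986) estimated $1/g$ on an interval with uniform relative error

$$O_p\big(n^{-s/(2s+1)}(\log n)^{1/2}\big), \tag{1}$$

when $f$ has $s=k-1\ge1$ continuous derivatives and is positive at the quantiles concerned. The reciprocal of his estimator estimates $g$ with error (1). Up to a logarithm, this is the optimal rate for $f$ itself.

Related estimators were studied by Falk (1986), Babu and Rao (1990), Csörgő, Horváth and Deheuvels (1991) and Jones (1992). Franguridi (2022) gives confidence bands for densities bounded away from zero on their support, and Jacobsen and Neumeyer (2026) allow unbounded support. We know of no minimax result that permits $g$ to approach zero inside the interval of estimation.

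Since $g$ stays bounded and continuous at zeros of $f$, one might expect positivity to be dispensable. Small values even make $f$ easier to estimate (Patschkowski and Rohde, 2016). We show that for $g$ they slow down every estimator by a power of $n$. The reason is that a double zero of $f$ gives $g$ a cusp $|t-t_0|^{2/3}$, whose position $t_0$ is a probability and can be learnt only to within $n^{-1/2}$. Section 2 determines the full effect of zeros and near zeros, and Section 3 treats dependent observations.

We first fix notation and prove two lemmas. Let $\ell$ be the largest integer smaller than $s$, and let $H(s,L)$ be the class of densities on the line with

$$[f]_s=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{s-\ell}}\le L .$$

For $0\le\alpha\le1$, let $H_\alpha(s,L,M)$ be the subclass with

$$\int_0^1g(t)^{-\alpha}dt=\int_{f>0}f(x)^{1-\alpha}dx\le M. \tag{2}$$

For $\alpha=0$ and $M\ge1$ this is no restriction. For $\alpha=1$ it bounds the measure of $\{f>0\}$. Goldenshluger and Lepski (2014) use a similar tail condition. For $1\le p\le\infty$ put

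$$\theta=\min\Big\{\frac{s}{2s+1},\ \frac s2,\ \frac{s(1+\alpha/p)}{2s+2},\ \frac13+\frac1{2p}\Big\},\qquad \sigma=\min(s,2),\qquad\gamma=\frac{\sigma}{\sigma+1}. \tag{3}$$

Thus $\theta=\gamma/2$ when $p=\infty$.

The symbol $\ll$ denotes inequality up to a constant depending only on fixed parameters such as $s,L,\alpha,M,p$, and $\asymp$ means both $\ll$ and $\gg$. We write $F(J)$ for the probability of a set $J$, and $\operatorname{osc}(f,J)=\sup_Jf-\inf_Jf$. With $g(0)=g(1)=0$ we have $g(F(x))=f(x)$ for all $x$.

The first lemma uses a local scale in the manner of Fefferman and Phong (1978), together with the inequality of Glaeser (1963).

**Lemma 1:** *There is $c=c(s,L)\in(0,1)$ with the following property. Let $f\in H(s,L)$, and let $x$ be such that*

$$\rho=\rho(x)=\max_{0\le j\le\ell}|f^{(j)}(x)|^{1/(s-j)}>0.$$

*Then $\varphi(y)=\rho^{-s}f(x+\rho y)$ satisfies $\varphi\le2$ on $[-c,c]$ and $\int_{-c}^c\varphi\gg1$. Moreover, on $[-c,c]$, either*

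(i) *$\varphi\gg1$ and $|\varphi(y)-\varphi(y')|\ll|y-y'|^{\min(s,1)}$, or*

(ii) *$s>2$, $|\varphi'|\ll\varphi^{1/2}$, and $\varphi$ has at most $\ell$ intervals of monotonicity.*

*Proof:* We have $[\varphi]_s\le L$ and $\max_{j\le\ell}|\varphi^{(j)}(0)|=1$. By Taylor's formula we can choose $c$ so that $|\varphi^{(j)}(y)-\varphi^{(j)}(0)|\le1/2$ for $|y|\le2c$ and $j\le\ell$. On $[-2c,2c]$ all these derivatives are then bounded by 2, and one of them, of order $j$ say, has modulus at least $1/2$.

If $j=0$, then (i) holds. If $j=1$, nonnegativity on $[-2c,2c]$ forces $\varphi\ge c/2$ on $[-c,c]$, and (i) holds again.

Let $j\ge2$. By Rolle's theorem $\varphi'$ has at most $j-1$ zeros in $[-c,c]$. For $|y|,|z|\le c$,

$$0\le\varphi(y+z)\le\varphi(y)+z\varphi'(y)+z^2.$$

Taking $z=\pm c(\varphi(y)/2)^{1/2}$ gives $|\varphi'|\ll\varphi^{1/2}$ where $\varphi>0$, and $\varphi'=0$ where $\varphi=0$. Finally, the $j$-th forward difference of $\varphi$ with step $d=2c/(j+1)$ has modulus at least $d^j/2$ on $[-c,-c+d]$. Integration gives $2^j\int_{-c}^c\varphi\ge d^{j+1}/2$. ∎

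The interval $I(x)=(x-c\rho,x+c\rho)$ therefore has probability $\asymp\rho^{s+1}$, so $\rho\ll1$. Hence $f,\dots,f^{(\ell)}$ are bounded uniformly over $H(s,L)$. It follows that $f$ tends to zero at infinity, and that for $r\le s$ we have $H(s,L)\subset H(r,L')$ for some $L'$.

The next lemma is the main analytic step. The closest results known to us are those of Colombini and Lerner (2003) and Ghisi and Gobbino (2013) on integrability of derivatives of roots of smooth functions.

**Lemma 2:** *Let $f\in H_\alpha(s,L,M)$ and $\varepsilon=1/m$, with $m$ a positive integer. Divide the line at the points $F^{-1}(i\varepsilon)$, $0<i<m$, into closed intervals $J_1,\dots,J_m$, and put $\omega_i=\operatorname{osc}(f,J_i)$. Then*

$$\Big(\varepsilon\sum_i\omega_i^p\Big)^{1/p}\ll\varepsilon^{2\theta}\quad(p<\infty),\qquad \max_i\omega_i\ll\varepsilon^{\gamma}.$$

*Proof:* Let $p<\infty$ and $\kappa=2\theta$. Then

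$$\kappa<1,\qquad\kappa\le s,\qquad\kappa\le\tfrac23+\tfrac1p,\qquad(s+1)\kappa p\le s(p+\alpha).$$

Put $y_0=\varepsilon^{s/(s+1)}$. Cover the compact set $\{f\ge y_0\}$ by a minimal finite family of intervals $I=I(x)$ with centres in that set. By minimality no point lies in more than two of them. Each has $\rho^s\ge y_0$, so that $\eta=\varepsilon/\rho^{s+1}\le1$. Since $f\le2\rho^s$ on $I$ and $F(I)\gg\rho^{s+1}$, condition (2) gives

$$\sum_I\rho^{s+1-s\alpha}\ll1. \tag{4}$$

Fix $I$ and let $d_i=\rho^{-s}\operatorname{osc}(f,J_i\cap I)$, with $d_i=0$ if the intersection is empty. Thus $d_i$ is the oscillation of $\varphi$ on an interval over which $\int\varphi\le\eta$. We claim that

$$\eta\sum_id_i^p\ll\eta^{\kappa p},\qquad\max_id_i\ll\eta^\gamma. \tag{5}$$

In case (i) of Lemma 1 these intervals have length $\ll\eta$, so $d_i\ll\eta^{\min(s,1)}$. At most $2+F(I)/\varepsilon\ll1/\eta$ of them are nonempty, and (5) follows.

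In case (ii), subdivide them at the turning points of $\varphi$. It suffices to prove (5) for the resulting pieces. If the values of $\varphi$ on a piece run between $z-d$ and $z$, then $|(\varphi^{3/2})'|\ll\varphi$ gives

$$d\,z^{1/2}\le z^{3/2}-(z-d)^{3/2}\ll\eta .$$

Since $d\le z$, we get $d\ll\min(\eta^{2/3},\eta v^{-1/2})$ for every $v\in(z-d,z)$. Within one interval of monotonicity these ranges are disjoint. Hence

$$\sum d^p\ll\int_0^2\min(\eta^{2/3},\eta v^{-1/2})^{p-1}dv\ll\begin{cases}\eta^{p-1}\log(2/\eta),&p\le3,\\ \eta^{2p/3},&p>3.\end{cases}$$

This proves (5). As $\rho\ll1$, it follows that

$$\varepsilon\sum_i\operatorname{osc}(f,J_i\cap I)^p\ll\varepsilon^{\kappa p}\rho^{s+1+sp-(s+1)\kappa p}\ll\varepsilon^{\kappa p}\rho^{s+1-s\alpha}. \tag{6}$$

By (2), the intervals $J_i$ on which $f\le2y_0$ contribute to $\varepsilon\sum\omega_i^p$ at most

$$(2y_0)^pF(\{f\le2y_0\})\le M(2y_0)^{p+\alpha}\ll\varepsilon^{\kappa p}.$$

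For any other $J_i$, take the component of $J_i\cap\{f\ge y_0\}$ containing a maximum point of $f$ on $J_i$. Either it is all of $J_i$, or $f$ takes the value $y_0$ on it. In both cases $f$ oscillates on it by at least $\omega_i/2$. Therefore

$$\omega_i\le2\sum_I\operatorname{osc}(f,J_i\cap I). \tag{7}$$

The number of nonzero terms is bounded, because at most four intervals $I$ contain an end point of $J_i$, and those inside $J_i$ have $F(I)\gg\varepsilon$. Now (4), (6) and (7) give the first assertion.

The second follows from (5) and (7), since $\rho^s\eta^\gamma\ll\varepsilon^\gamma$ and $y_0\le\varepsilon^\gamma$. ∎

An interval of probability at most $\varepsilon$ meets at most three of the $J_i$. So there is a smallest finite constant $A(s,L)$ such that

$$\operatorname{osc}(f,J)\le A(s,L)\,F(J)^\gamma \tag{8}$$

for all $f\in H(s,L)$ and all intervals $J$.

The change of scale $f\mapsto\lambda f(\lambda\,\cdot)$ multiplies $g$ by $\lambda$, $[f]_s$ by $\lambda^{s+1}$, and the integral (2) by $\lambda^{-\alpha}$. In particular $A(s,L)=L^{1/(s+1)}A(s,1)$. We have

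$$A(s,1)=\gamma^{-\gamma}\quad(s\le1),\qquad A(2,1)=(9/2)^{1/3}.$$

Indeed, for $s\le1$ an oscillation $d$ requires mass at least $\int_0^\infty(d-x^s)_+dx=\gamma d^{1/\gamma}$, with equality for a density of the form $(d-|x|^s)_+$. For $s=2$, Glaeser's inequality $f'^2\le2f$ gives $|(f^{3/2})'|\le(9/2)^{1/2}f$, and the resulting bound is attained by a density equal to $x^2/2$ on some interval $[0,d]$.

## 2. Density quantile estimation without positivity

In this section $X_1,\dots,X_n$ are independent with density $f$, and $F_n$ is their empirical distribution function. Fix $0\le a<b\le1$, and let $\|\cdot\|_p$ be the norm of $L^p(a,b)$, with the supremum for $p=\infty$.

Take a continuously differentiable kernel $K$, supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. With $h=n^{-1/(2s+1)}$ put

$$f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad g_n(t)=f_n(F_n^{-1}(t)).$$

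This is the usual plug-in estimator (see Jones, 1992). It does not depend on $p$, $\alpha$, $L$ or $M$.

**Theorem 1:** *Let $s,L>0$, $0\le\alpha\le1$ and $1\le p\le\infty$. Let $M$ be sufficiently large in terms of $s,L,\alpha,a,b$; for $\alpha=0$ any $M\ge1$ will do. Then, with $\theta$ as in (3), as $n\to\infty$,*

$$\inf_{\hat g}\ \sup_{f\in H_\alpha(s,L,M)}E\|\hat g-g\|_p\asymp n^{-\theta},$$

*where the infimum is over all estimators. The rate is attained by $g_n$.*

*Proof:* We begin with the upper bound. Let $V_n$ be the empirical distribution function of the uniform variables $F(X_i)$, and let $D_n=\sup_{0\le t\le1}|V_n(t)-t|$. Independence will enter only through Rosenthal's inequality,

$$E\Big|\sum_{i=1}^n\big(v(X_i)-Ev(X_i)\big)\Big|^q\ll(nF(B))^{q/2}+nF(B)\qquad(|v|\le1_B,\ q\ge2), \tag{9}$$

and through the bound

$$ED_n\ll n^{-1/2}. \tag{10}$$

Almost surely $f(F_n^{-1}(t))=g(V_n^{-1}(t))$ and $|V_n^{-1}(t)-t|\le D_n$. Apply Lemma 2 with $m=\lfloor1/D_n\rfloor$, so that $D_n\le\varepsilon\le2D_n$. For $(i-1)\varepsilon\le t\le i\varepsilon$,

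$$|g(V_n^{-1}(t))-g(t)|\le\omega_{i-1}+\omega_i+\omega_{i+1},$$

where $\omega_0=\omega_{m+1}=0$. By (10) and Jensen's inequality,

$$E\|f\circ F_n^{-1}-g\|_p\ll ED_n^{2\theta}\ll n^{-\theta}.$$

Also $\sup|Ef_n-f|\ll h^s\le n^{-\theta}$. It remains to bound $\xi\circ F_n^{-1}$, where $\xi=f_n-Ef_n$.

For integer $\nu$ let $B_\nu=[\nu h,(\nu+1)h)$, let $\pi_\nu=F(B_{\nu-1}\cup B_\nu\cup B_{\nu+1})\ll h$, and let $Z_\nu=\sup_{B_\nu}|\xi|$. Since

$$Z_\nu^q\ll h^{-1}\int_{B_\nu}(|\xi|^q+|h\xi'|^q)$$

and $nh\ge1$, (9) yields

$$EZ_\nu^q\ll(nh)^{-q/2}\pi_\nu/h,\qquad EF_n(B_\nu)^2\ll h\pi_\nu .$$

For $p<\infty$, the Cauchy–Schwarz inequality gives

$$E\|\xi\circ F_n^{-1}\|_p^p\le\sum_\nu E\big(F_n(B_\nu)Z_\nu^p\big)\ll(nh)^{-p/2}\sum_\nu\pi_\nu\ll n^{-\theta p}.$$

For $p=\infty$, we have $E\sup|\xi|\ll(nh)^{-1/2}h^{-1/q}$ for every $q\ge2$. This suffices, because in this case $\theta<s/(2s+1)$.

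We turn to the lower bound. By a change of scale it is enough to use densities for which $[f]_s$ and the integral (2) are bounded independently of $n$. If two densities have squared Hellinger distance $O(1/n)$, the sum of the error probabilities of any test between them is bounded away from zero. We use this in the two-point bound and in Assouad's lemma (Tsybakov, 2009, Chapter 2).

Let $w$ be a $C^\infty$ density that is positive exactly on $(0,1)$. Let $u\ge0$ be continuous and compactly supported, with mass $\mu\le(b-a)/2$, and define $G$ by $G(\int_{-\infty}^xu)=u(x)$. With $\tau=a+(b-a)/4$, put

$$f_{u,e}=(\tau+e)w_-+u+(1-\tau-\mu-e)w_+, \tag{11}$$

where $w_-$ and $w_+$ are translates of $w$ lying just to the left and right of the support of $u$.

Let $\varepsilon=n^{-1/2}$. The squared Hellinger distance between $f_{u,0}$ and $f_{u,\varepsilon}$ is $O(1/n)$. The density quantile function of $f_{u,e}$ equals $G(t-\tau-e)$ on $(\tau+e,\tau+e+\mu)$. Hence the minimax risk is

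$$\gg\|G(\cdot)-G(\cdot-\varepsilon)\|_{L^p(\varepsilon,\mu)}. \tag{12}$$

We now obtain the four terms of (3) from four choices of $u$.

(a) *One double zero.* Take a fixed $C^\infty$ function $u$ equal to $3x^2$ near 0. Then $G(t)=3|t-t_0|^{2/3}$ near some $t_0$. The interval $[t_0+\varepsilon,t_0+2\varepsilon]$ shows that (12) is $\gg\varepsilon^{2/3+1/p}$.

(b) *Many small bumps.* Let $d^{s+1}=2\varepsilon$ and $N=\lfloor(b-a)d^{s\alpha}/(4\varepsilon)\rfloor$, which tends to infinity. Take

$$u(x)=d^s\sum_{0\le j<N}w(x/d-j).$$

Then $[u]_s\ll1$, $\mu=2N\varepsilon\asymp d^{s\alpha}$, and $\int_{u>0}u^{1-\alpha}\ll Nd^{s+1-s\alpha}\ll1$. Here $G(t)=d^sW(t/(2\varepsilon))$, where $W$ is the density quantile function of $w$, extended with period one. As $W$ is continuous and $W(0)=0<W(1/2)$, (12) is

$$\gg d^s\mu^{1/p}\asymp\varepsilon^{s(1+\alpha/p)/(s+1)}.$$

(c) *Oscillation about a positive level.* Fix a $C^\infty$ function $u_0$ of the above kind that equals 1 on an interval $[0,x_0]$. Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1/2)$, with $\int\psi=0$ and $|\psi|\le1/2$. For small $d$ let $N=\lfloor x_0/d\rfloor$ and

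$$u(x)=u_0(x)+d^s\sum_{0\le j<N}\beta_j\psi(x/d-j),\qquad\beta_j\in\{0,1\}. \tag{13}$$

On $[0,x_0]$ we have $\int_{-\infty}^xu=t_0+x+O(d^{s+1})$, with no error at multiples of $d$. So for $jd\le y\le(j+1)d$, the value $G(t_0+y)$ depends on $\beta_j$ alone, and

$$G(t_0+y)=1+\beta_jd^s\{\psi(y/d-j)+O(d^s)\}.$$

Take $d=2\varepsilon$ and all $\beta_j=1$. Since $\psi$ vanishes on $[1/2,1]$, (12) is $\gg\varepsilon^s$.

(d) *The classical bound.* Use $f_{u,0}$ with $u$ as in (13) and $d=n^{-1/(2s+1)}$. Changing one $\beta_j$ produces squared Hellinger distance $O(1/n)$. It changes $g$ only on the corresponding cell, by $\gg d^{s+1}$ in $L^1$. Assouad's lemma gives risk $\gg Nd^{s+1}\gg n^{-s/(2s+1)}$ in $L^1$, and hence in $L^p$. ∎

**Remark 1:** All four regimes occur. For $\alpha=1$, the four terms of (3) are in turn the strict minimum at $(s,p)=(1,1)$, $(1/4,1)$, $(1,\infty)$ and $(3,\infty)$. The classical exponent $s/(2s+1)$ survives exactly when

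$$s\ge\tfrac12,\qquad p\le\alpha(2s+1),\qquad 2p(s-1)\le3(2s+1).$$

It never survives for $p=\infty$ or for $\alpha=0$.

The lower bounds do not need actual zeros. For each $n$, mix the finitely many densities above with a $C^\infty$ density that is positive exactly on a slightly larger interval than the one spanned by their supports. By (8), the density quantile functions converge uniformly as the mixing weight tends to zero. So Theorem 1 also holds over $C^\infty$ densities with $g>0$ on $(0,1)$. Each of these satisfies condition $A(k)$ of Babu (1986) for every $k$, yet no estimator achieves (1) uniformly over them.

The next theorem says how much positivity (1) requires. From here on, $O_p$ and $o_p$ are uniform over the class in question. We shall use

$$\sup|f_n-f|=O_p\big(n^{-s/(2s+1)}(\log n)^{1/2}\big)\quad\text{over }H(s,L). \tag{14}$$

To see this, integrate by parts to get

$$\sup|\xi|\ll h^{-1}\sup_{|t-t'|\le Ch}|V_n(t)-V_n(t')-t+t'|,$$

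where $C$ bounds $f$. The last supremum is distribution free, and is $O_p((h\log n/n)^{1/2})$ by Stute (1982).

**Theorem 2:** *Let $s\ge1$, $0<a<b<1$ and $0<\lambda_n\to0$. An estimator whose error $\|\hat g-g\|_\infty$ has the order (1) uniformly over*

$$\{f\in H(s,L):g\ge\lambda_n\text{ on }(a,b)\}$$

*exists if and only if $\liminf\lambda_n/\lambda_n^*>0$, where $\lambda_n^*=(n^{1/(2s+1)}\log n)^{-\sigma/2}$.*

*Proof:* Note that $n^{-1/2}(\lambda_n^*)^{-1/\sigma}$ is the rate in (1).

We have $|f'|\ll f^{1-1/\sigma}$ almost everywhere. This is immediate for $s=1$. For $s>1$ it follows from $0\le f-z|f'|+L'z^\sigma$ with $z=f^{1/\sigma}$. Thus $g^{1+1/\sigma}$ is uniformly Lipschitz, and

$$g(t)^{1/\sigma}|g(t')-g(t)|\ll|t'-t|.$$

Hence $\|f\circ F_n^{-1}-g\|_\infty\ll D_n\lambda_n^{-1/\sigma}$. With (10) and (14) this proves sufficiency.

Now suppose that $\lambda_n/\lambda_n^*\to0$ along a subsequence. Increasing $\lambda_n$ shrinks the class, so we may assume $\lambda_n\ge\lambda_n^*/\log n$. Since $\sigma+1<2s+1$, we then have $n^{1/2}\lambda_n^{1+1/\sigma}\to\infty$.

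In (11) take a fixed $u$ equal to $|x|^\sigma$ near 0 and smooth elsewhere. Let $v\ge0$ be smooth, compactly supported, and equal to 1 on an interval containing the support of $f_{u,e}$. Consider

$$\Big(1-\lambda_n\int v\Big)f_{u,e}+\lambda_nv,\qquad e\in\{0,n^{-1/2}\}.$$

For large $n$ both densities have $g\ge\lambda_n$ on $(a,b)$. A fixed change of scale puts them in $H(s,L)$, and alters $\lambda_n$ only by a constant factor.

They coincide on $[\lambda_n^{1/\sigma},2\lambda_n^{1/\sigma}]$. This interval has mass $\asymp\lambda_n^{1+1/\sigma}$, and on it $g'\circ F=f'/f\asymp\lambda_n^{-1/\sigma}$. The two distribution functions differ there by $(1-o(1))n^{-1/2}$. So the density quantile functions are at distance $\gg n^{-1/2}\lambda_n^{-1/\sigma}$, which is of larger order than (1). The squared Hellinger distance is $O(1/n)$, and the two-point bound proves necessity. ∎

For densities, honest confidence bands cannot adapt to unknown smoothness (Low, 1997; Hoffmann and Nickl, 2011). For $g$, the slower minimax rate leaves room for adaptation.

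**Definition.** A sequence of random bands is *honest* at level $1-\delta$ over a class if the infimum over the class of the probability of covering $g$ on all of $(a,b)$ has lower limit at least $1-\delta$. The *width* of a band is the supremum of its length over $t\in(a,b)$.

Let $\mathbb B$ be a Brownian bridge and put

$$\mathcal K(z)=P\Big(\sup_{a<t<b}|\mathbb B(t)|\le z\Big).$$

This function is continuous and strictly increasing for $z>0$. For $(a,b)=(0,1)$ it is Kolmogorov's distribution function.

**Theorem 3:** *Let $0<r\le s$, $L_0,L>0$ and $0<\delta<1/2$. A band that is honest at level $1-\delta$ over $H(r,L_0)$ and has width $O_p(n^{-\gamma/2})$ over $H(s,L)$ exists if and only if*

$$\min(s,2)<2r. \tag{15}$$

*Moreover, for each $r,z>0$ there is a single band that is honest at level $\mathcal K(z)$ over every $H(r,L_0)$ and has width at most*

$$(1+o_p(1))\,A(s,L)\,(2z/\sqrt n)^\gamma \tag{16}$$

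*over every $H(s,L)$ with $s\ge r$ satisfying (15).*

In particular, when $r>1$ one band adapts to all $s\ge r$.

*Proof:* Construct $f_n$ with $r$ in place of $s$, and let $e_n=n^{-r/(2r+1)}\log n$. Define the interval $J(t)=\{x:|F_n(x)-t|\le z/\sqrt n\}$ and the band

$$\Big[\inf_{J(t)}f_n-e_n,\ \sup_{J(t)}f_n+e_n\Big].$$

By (14), $\sup|f_n-f|\le e_n$ with probability tending to one, uniformly over each of the classes concerned. Also $F^{-1}(t)\in J(t)$ exactly when $|V_n(t)-t|\le z/\sqrt n$. Donsker's theorem gives honesty at level $\mathcal K(z)$.

For every $t$,

$$F(J(t))\le\Delta_n=\sup\{t''-t':0\le t'\le t''\le1,\ V_n(t'')-V_n(t')\le2z/\sqrt n\}.$$

The law of $\Delta_n$ does not depend on $f$, and $\Delta_n\le2z/\sqrt n+2D_n\to0$ in probability. Asymptotic equicontinuity of the empirical process therefore gives $\Delta_n\le(2z+o_p(1))/\sqrt n$.

By (8), the width is at most $A(s,L)\Delta_n^\gamma+4e_n$ with probability tending to one. Condition (15) is equivalent to $\gamma/2<r/(2r+1)$, so (16) follows.

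For necessity we use the standard mixture argument (see Hoffmann and Nickl, 2011). Let $d=(\log n/n)^{1/(2r+1)}$, $N=\lfloor x_0/d\rfloor$ and $0<c^2<1/(2r+1)$. In the notation of (11) and (13), put

$$f_*=f_{u_0,0},\qquad f_j^*(x)=f_*(x)+cd^r\psi(x/d-j)\quad(0\le j<N).$$

After a fixed change of scale all of these lie in $H(r,L_0)$, and $f_*\in H(s,L)$.

Under $f_*$ the $N$ likelihood ratios of the sample have mean one and are uncorrelated. Their second moments are at most $(1+c^2d^{2r+1})^n\le n^{c^2}=o(N)$. Hence their average tends to one in mean square.

Under $f_*$, an honest band therefore covers the density quantile function of some $f_j^*$ with probability at least $1-\delta-o(1)$. With probability at least $1-2\delta-o(1)$ it covers that of $f_*$ as well, and its width is then $\gg d^r$. If (15) fails, $n^{\gamma/2}d^r\to\infty$. ∎

For $s\le2$ the constant in (16) cannot be reduced. This follows from the next theorem, applied to the midpoint of a band.

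**Theorem 4:** *Let $0<s\le2$ and $L,z>0$. Then*

$$\lim_{n\to\infty}\ \sup_{\hat g}\ \inf_{f\in H(s,L)}P\Big(\|\hat g-g\|_\infty\le\tfrac12A(s,L)(2z/\sqrt n)^{s/(s+1)}\Big)=\mathcal K(z).$$

The radius is $(Lz)^{1/2}n^{-1/4}$ for $s=1$ and $(9Lz^2/(4n))^{1/3}$ for $s=2$. For the density itself the corresponding limit is degenerate (Korostelev and Nussbaum, 1999).

We reduce the problem to a multinomial one, as Dvoretzky, Kiefer and Wolfowitz (1956) did for the distribution function. The reduction needs a nearly extremal function for (8) that stays high after it has risen.

**Lemma 3:** *Let $s\le2$, $0<A'<A(s,L)$ and $R>1$. There is a compactly supported $\varphi\ge0$ with $[\varphi]_s\le L$ and $\int_0^\infty\varphi>R$ such that*

$$\varphi(x)-\varphi(0)>A'\quad\text{whenever}\quad1\le\int_0^x\varphi\le R.$$

*Proof:* Choose $L'<L$ with $A(s,L')>A'$. After a reflection and a translation, there are $f\in H(s,L')$ and $v>0$ with

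$$f(v)-f(0)>A'\Big(\int_0^vf\Big)^\gamma.$$

Replace $v$ by the first positive point at which the value $f(v)$ is reached. The inequality persists, and $f'(v)\ge0$ if $s>1$. The map $f\mapsto\lambda^sf(\cdot/\lambda)$ preserves both the inequality and $[f]_s$, so we may normalize $\int_0^vf=1$.

Let $\tilde f=f$ on $(-\infty,v]$. Continue it as a constant if $s\le1$, and along its tangent if $s>1$. Then $[\tilde f]_s\le L'$, $\tilde f\ge f(v)$ on $[v,\infty)$, and $\tilde f^{(\ell)}$ is bounded.

Let $\chi_T=\chi(\cdot/T)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to 1 near 0. The product rule gives

$$[\chi_T\tilde f]_s\le L'+O(T^{\ell-s}).$$

Here we use that $\chi_T$, and also $\chi_T'\tilde f$ when $s>1$, is bounded with derivative $O(1/T)$. Take $\varphi=\chi_T\tilde f$ with $T$ large. ∎

*Proof of Theorem 4:* Take the midpoint of the band of Theorem 3 with $r=s$ and with $z'<z$ in place of $z$. Letting $z'\uparrow z$ shows that the lower limit is at least $\mathcal K(z)$.

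For the converse, fix $0<A'<A(s,L)$ and $a<t_1<\dots<t_m<b$, and put $\varepsilon=2z/\sqrt n$. Apply Lemma 3 with $R=R_n\to\infty$ so slowly that $\varepsilon\mu\to0$, where $\mu=\int\varphi>R_n$. The function

$$\varphi_n(x)=\varepsilon^\gamma\varphi(x/\varepsilon^{1-\gamma})$$

has mass $\varepsilon\mu$ and satisfies $[\varphi_n]_s\le L$.

Let $k_n=1-m\varepsilon\mu$, which tends to one. For $\zeta\in[-zR_n,zR_n]^m$ put $\tau_j=t_j+\zeta_j/\sqrt n$, $\tau_0=0$ and $\tau_{m+1}=1$. Arrange along the line $m+1$ translates of a fixed compactly supported member of $H(s,L)$, with weights $k_n(\tau_j-\tau_{j-1})$. Insert a translate of $\varphi_n$ between each consecutive pair. Choose the positions independently of $\zeta$ and far enough apart that the sum $f_\zeta$ belongs to $H(s,L)$.

The origin of the $j$-th copy of $\varphi_n$ lies at the quantile level

$$T_j(\zeta)=k_n\tau_j+c_{n,j},$$

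where $c_{n,j}\to0$ does not depend on $\zeta$. For large $n$ this level is in $(a,b)$.

If $\zeta_j'-\zeta_j\ge2z/k_n$, then $T_j(\zeta')-T_j(\zeta)\in[\varepsilon,R_n\varepsilon]$. At $t=T_j(\zeta')$, Lemma 3 gives

$$g_\zeta(t)-g_{\zeta'}(t)>A'\varepsilon^\gamma.$$

Hence, for any estimator $\hat g$, the set $\{\zeta:\|\hat g-g_\zeta\|_\infty\le A'\varepsilon^\gamma/2\}$ has extent at most $2z/k_n$ in each coordinate. Let $\hat\zeta$ be its coordinatewise midrange, or 0 if the set is empty. Then

$$P_\zeta\big(\|\hat g-g_\zeta\|_\infty\le A'\varepsilon^\gamma/2\big)\le P_\zeta\big(\max_j|\hat\zeta_j-\zeta_j|\le z/k_n\big). \tag{17}$$

A sample from $f_\zeta$ can be simulated, without knowing $\zeta$, from $n$ multinomial trials with cell probabilities $\tau_j-\tau_{j-1}$. So $\hat\zeta$ is a randomized estimator in that model. Its inverse information matrix at $\tau=t$ is $(\min(t_i,t_j)-t_it_j)$, the covariance of $(\mathbb B(t_j))$.

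The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11), with loss the indicator of the complement of a cube, gives for every $z'>z$

$$\limsup_n\ \inf_\zeta P_\zeta\big(\max_j|\hat\zeta_j-\zeta_j|\le z'\big)\le P\big(\max_j|\mathbb B(t_j)|\le z'\big).$$

Combine this with (17), let the points $t_j$ become dense, and let $z'\downarrow z$. With $A'$ in place of $A(s,L)$, the upper limit in the theorem is thus at most $\mathcal K(z)$, for every $z$. With $A(s,L)$ itself it is therefore at most $\mathcal K\big(z(A(s,L)/A')^{1/\gamma}\big)$. Finally let $A'\uparrow A(s,L)$. ∎

## 3. The minimax rates in the dependent case

For a strictly stationary sequence $\{X_i\}$, let $\phi(j)$ be the supremum of $|P(C'\mid C)-P(C')|$ over $i\ge1$, events $C\in\sigma(X_1,\dots,X_i)$ of positive probability, and events $C'\in\sigma(X_{i+j},X_{i+j+1},\dots)$. Babu (1986, Theorem 3) works under $\sum\phi^{1/2}(j)<\infty$. Dependence of this kind leaves all four rates unchanged.

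**Theorem 5:** *Let $0\le\Phi<\infty$. Theorem 1 remains true, with the same estimator $g_n$, when the supremum is taken over all strictly stationary sequences with marginal density in $H_\alpha(s,L,M)$ and $\sum_j\phi^{1/2}(j)\le\Phi$.*

Moment inequalities of the required type are known (Shao, 1995). We include a short proof to show that the constant depends on the sequence only through $\Phi$.

**Lemma 4:** *For these sequences, (9) holds with a constant depending only on $q$ and $\Phi$.*

*Proof:* Put $\pi=F(B)$, $Y_i=v(X_i)-Ev(X_i)$, $S=\sum_{i\le n}Y_i$ and $N=\sum_{i\le n}1_B(X_i)$. Let $E_i$ denote conditional expectation given $X_1,\dots,X_i$, and let $R_i=\sum_{j=1}^{n-i}E_iY_{i+j}$. Then $R_0=R_n=0$, and $S$ is the sum of the martingale differences $Y_i+R_i-R_{i-1}$.

We have $|E_iY_{i+j}|\le\min\{2\phi(j),\,E_i1_B(X_{i+j})+\pi\}$. Bounding the minimum by the geometric mean and using the Cauchy–Schwarz inequality,

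$$R_i^2\le2\Phi\sum_{j=1}^{n-i}\phi^{1/2}(j)\big(E_i1_B(X_{i+j})+\pi\big).$$

Also $Y_i^2\le2(1_B(X_i)+\pi)$.

We use the martingale square function inequality, and the inequality $E(\sum E_iW_i)^k\ll E(\sum W_i)^k$ for $W_i\ge0$ and $k\ge1$ (see Burkholder, 1973). Together with Minkowski's inequality in $j$, they give

$$E|S|^q\ll E\Big(\sum_i(Y_i^2+R_i^2)\Big)^{q/2}\ll EN^{q/2}.$$

For $q=2$ this is (9). For $q=4,8,\dots$, (9) follows by induction from

$$EN^{q/2}\ll(n\pi)^{q/2}+E|N-n\pi|^{q/2}.$$

For other $q$, take a power of two $q'>q$. Use Lyapunov's inequality if $n\pi\ge1$, and $|S|^q\le S^2+|S|^{q'}$ if $n\pi<1$. ∎

*Proof of Theorem 5:* Independent sequences belong to the class, so the lower bound holds. For the upper bound only (10) remains to be checked.

For $2^j\le n$, let $M_j$ be the largest absolute increment of $V_n(t)-t$ over the dyadic intervals of length $2^{-j}$. Lemma 4 with $q=4$ gives

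$$EM_j\ll(2^j\,n^{-2}2^{-2j})^{1/4}=n^{-1/2}2^{-j/4}.$$

By binary expansion and monotonicity of $V_n$, we have $D_n\le\sum_{2^j\le n}M_j+2/n$. Taking expectations gives (10). ∎

**Remark 2:** Theorems 2–4 are proved here only for independent observations. For $1<s<2$ the constant in Theorem 4 is specified by (8) and has not been evaluated in closed form. For $s>2$ we have determined the rate but not the exact constant.
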